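# Tell-tales for Conservatively Learnable Co-r.e. Classes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Outline**

1. Introduction: the learning model and examples
2. Goals of the Note
   - Objective 1: a short proof of the characterisation of Stephan and Gao
   - Objective 2: consequences and comparison
3. Summary of Conclusions

## 1. Introduction

### General Idea of Conservative Inference

A learner is shown the elements of an unknown set one at a time, and must eventually settle on a description of that set. It is conservative if it gives up a description only when the data contradict it.

Stephan and Gao [9] determined which classes can be learnt in this way when a description is a program enumerating the complement of the set. This note gives a simpler proof of their theorem. The family of sets that the theorem asks for is defined by one formula, and its tell-tales are simply all the finite sets.

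### Formalising the Model

Let $W_0,W_1,\ldots$ be an acceptable numbering of the r.e. sets. Write $W_{e,s}$ for the finite part of $W_e$ enumerated in $s$ steps. The index $e$ stands for the co-r.e. set $\overline W_e=\mathbb N-W_e$.

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it; the symbol $\#$ marks a pause. A *text* for $L$ is an infinite sequence with content $L$. A *learner* is a total recursive map from finite sequences to indices.

**Explanatory learning [Gold, 4].** $M$ is an $Ex_{co\text{-}r.e.}$ learner of $\mathcal C$ if, along every text for every $L\in\mathcal C$, its outputs converge to an index $e$ with $\overline W_e=L$.

**Conservative learning [Angluin, 1].** Such an $M$ is a $Cnsv_{co\text{-}r.e.}$ learner of $\mathcal C$ if, in addition, all finite sequences $\sigma,\tau$ satisfy
$$\operatorname{content}(\sigma\tau)\subseteq\overline W_{M(\sigma)}\ \Longrightarrow\ M(\sigma\tau)=M(\sigma).$$

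A *tell-tale* for $L$ in a family of sets is a finite $H\subseteq L$ such that no member $L'$ of the family satisfies $H\subseteq L'\subsetneq L$.

### Examples

**Example [Gold, 4].** Conjecturing exactly the numbers seen so far, by an index depending only on that set, learns all finite sets conservatively.

**Example.** The data behind a conservative conjecture need not be a tell-tale in the family of all conjectures. Let $M$ conjecture $\emptyset$ until a number appears. From then on it conjectures $\{0,1\}$ if that number was $0$, and $\mathbb N$ otherwise. Its only mind change is justified. Yet the data $\{1\}$ lead to the conjecture $\mathbb N$, and $\{1\}\subseteq\{0,1\}\subsetneq\mathbb N$. So a learner's conjectures must be trimmed to obtain a family with tell-tales.

## 2. Goals of the Note

### Objective 1

The first aim is to prove the characterisation directly from the definitions.

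#### Uniformly Indexed Families

A family $L_0,L_1,\ldots$, with repetitions allowed, is *uniformly co-r.e.* if the relation $x\notin L_n$ is r.e. It *covers* $\mathcal C$ if each member of $\mathcal C$ occurs in it. Finite sets $H_0,H_1,\ldots$ are *canonically indexed* if the complete list of elements of $H_n$ is computable from $n$.

#### Earlier Tell-tale Characterisations

The following results are background and are not used below.

- **[Angluin, 1]** characterised explanatory learning of uniformly recursive families by uniformly r.e. tell-tales.
- **[de Jongh and Kanazawa, 2]** extended this to uniformly r.e. families, and also treated conservative learners.
- **[Zeugmann, Lange and Kapur, 10]** characterised conservative learning of uniformly recursive families by canonically indexed tell-tales for a uniformly recursive covering family.

#### Tell-tale Characterisation of Conservatively Learnable Co-r.e. Classes

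**Theorem (Stephan and Gao [9]).** *A class $\mathcal C$ of co-r.e. sets has a $Cnsv_{co\text{-}r.e.}$ learner if and only if there are a uniformly co-r.e. family $L_0,L_1,\ldots$ covering $\mathcal C$ and canonically indexed finite sets $H_0,H_1,\ldots$ such that, for all $n,m$,*
$$H_n\subseteq L_n,\qquad\text{and}\qquad H_n\subseteq L_m\subseteq L_n\ \Longrightarrow\ L_m=L_n .$$

#### Proof (⇒)

Let $M$ be a $Cnsv_{co\text{-}r.e.}$ learner of $\mathcal C$. For a finite set $D$, let $\sigma_D$ list $D$ in increasing order without pauses, and write
$$A(D)=\overline W_{M(\sigma_D)},\qquad D|x=\{y\in D:y<x\}.$$
Index the family by all finite sets, identified with their canonical indices, and put
$$H_D=D,\qquad L_D=D\cup\{x: D\cup\{x\}\subseteq A(D|x)\}.\tag{1}$$
Then $H_D\subseteq L_D$. The family is uniformly co-r.e., since $x\notin L_D$ holds exactly when $x\notin D$ and $W_{M(\sigma_{D|x})}$ meets $D\cup\{x\}$.

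Call the least $t$ with $D\subseteq A(D|t)$ the *threshold* of $D$. If $D$ has no threshold, then $L_D=D$. If it has threshold $t$, then no $x<t$ passes the test in (1), and conservativeness gives $A(D|x)=A(D|t)$ for all $x\ge t$. Hence
$$L_D=D\cup\{x\in A(D|t):x\ge t\}\ \subseteq\ A(D|t)=A(D).\tag{2}$$

**The tell-tale condition.** For finite $D$ and $E$,
$$D\subseteq E\subseteq L_D\ \Longrightarrow\ L_E=L_D.\tag{3}$$
To see this, assume $E\ne D$, so that $D$ has a threshold $t$. By (2), $E|t=D|t$ and $E\subseteq A(E|t)$. For $x<t$, the set $A(E|x)=A(D|x)$ does not even contain $D$. So $E$ also has threshold $t$, and (2) gives $L_E=E\cup L_D=L_D$.

Now let $D,E$ be any finite sets with $H_D\subseteq L_E\subseteq L_D$. Both $L_D$ and $L_E$ contain $D\cup E$, so (3) yields
$$L_D=L_{D\cup E}=L_E.$$

**Covering.** Let $L\in\mathcal C$.

- Suppose $L$ is infinite. Since $M$ succeeds on the increasing text for $L$, some finite initial segment $D$ of $L$ has $A(D)=L$. Then $D$ has a threshold, so $L_D\subseteq L$ by (2). Every $x\in L-D$ has $D|x=D$, and so lies in $L_D$ by (1). Thus $L_D=L$.
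- Suppose $L$ is finite, and take $D=L$. If $D$ has no threshold, then $L_D=L$. Otherwise $D\subseteq A(D)$, so $M$ keeps the conjecture $M(\sigma_D)$ forever on the text $\sigma_D\#\#\cdots$ for $L$. Hence $A(D)=L$, and (2) gives $L_D=L$. □

#### Proof (⇐)

Make an effective list $(F_0,K_0),(F_1,K_1),\ldots$ of the pairs $(H_n,L_n)$ and the extra pair $(\emptyset,\emptyset)$. Start with the extra pair, and repeat every pair infinitely often. If $L$ is one of the sets $L_m$, then for all $i$,
$$F_i\subseteq L\subseteq K_i\ \Longrightarrow\ K_i=L.\tag{4}$$
This is the hypothesis for the given pairs, and it is trivial for the extra pair. By the s-m-n theorem, there is a recursive $g$ with $\overline W_{g(i)}=K_i$.

The learner keeps a counter $i$, initially $0$, and outputs $g(i)$. On reading the $s$-th symbol, with $D$ the set of numbers read so far, it applies the following rule once:

> If $D$ meets $W_{g(i),s}$, move the counter to the least $j>i$ with $F_j\subseteq D$.

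The search for $j$ halts because the extra pair recurs, so the learner is total recursive. It is conservative on all inputs, since the counter leaves $i$ only after a datum outside $K_i$ has appeared.

Consider a text for $L=L_m$. At a time when all of $H_m$ has appeared, choose $k$ beyond the current counter with $(F_k,K_k)=(H_m,L_m)$. The counter cannot jump over $k$, since $F_k$ has appeared. It cannot leave $k$, since all data lie in $K_k$. It therefore reaches a final value $i$.

By construction $F_i\subseteq L$. Also $L\subseteq K_i$, since an element of $L\cap W_{g(i)}$ would eventually cause another move. By (4), $K_i=L$. So every $L_m$ is learnt, and in particular every member of $\mathcal C$. □

### Objective 2

The second aim is to record what else the constructions give, and how they relate to earlier work.

#### Overview of Consequences

**Corollary.** *The family in the theorem can be chosen so that $H_n$ is the $n$-th finite set and (3) holds. In particular, one sequence of tell-tales serves for all $Cnsv_{co\text{-}r.e.}$ learnable classes.*

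*Proof.* Use the family (1). □

**Corollary (Stephan and Gao [9]).** *Every $Cnsv_{co\text{-}r.e.}$ learnable class has a conservative learner that is prudent, meaning that it learns each set it conjectures.*

*Proof.* The counter learner conjectures only $\emptyset$ and sets $L_m$. It learns each $L_m$, as shown above. It learns $\emptyset$ because its counter stays at $0$ when no number appears. □

#### Comparison with the Earlier Proof

The comparison is with the argument in the talk [9], which is the only earlier proof I have seen. I have not consulted the proceedings version.

- For (⇒), that argument enumerates the sequences meeting three side conditions, one of which requires waiting for numbers to enter an r.e. set. It then compares two selected sequences in three cases, with further subcases when neither extends the other.
- Here nothing is selected or waited for: every finite set is an index. The comparison of sequences is replaced by the identity $L_D=L_{D\cup E}=L_E$.
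- Covering and the correctness of the learner in (⇐) are not verified in the talk. Both are included above.

The present proof also avoids two difficulties in the constructions as displayed in the talk.

- In (⇒), two selected sequences can have the same content. Let $M$ conjecture $\emptyset$, switch to a second index for $\emptyset$ at the first number, and conjecture $\{0,2\}$ from the next symbol on. This learner is conservative. Both $0$ and $0\#$ are selected, giving the pairs $(H,L)=(\{0\},\{0\})$ and $(\{0\},\{0,2\})$, which violate the tell-tale condition. In (1), each finite set receives just one language.
- In (⇐), the default conjecture is $\mathbb N$, which a conservative learner may never abandon. The counter learner uses $\emptyset$.

#### Sources of the Ideas

- Presenting data in increasing order, and falling back on the data when a conjecture is inconsistent, both come from [9].
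- Property (3) is known in nonmonotonic logic as *cumulativity*. Passing through the union $D\cup E$ is a standard argument there [6, 7].
- In learning terms, $D\mapsto L_D$ is consistent, set-driven and semantically conservative. Normal forms of this kind for r.e. indices appear in [3, 5], and a related one for co-r.e. indices is announced in [9].
- The counter learner is a variant of Gold's identification by enumeration [4], combined with the tell-tale test of [1, 10].

The contribution of this note is formula (1), together with the threshold argument showing that it satisfies (3).

## 3. Summary of Conclusions

- The characterisation follows at full strength from the definitions and the s-m-n theorem.
- The forward direction rests on one fact: adding finitely many members of $L_D$ to $D$ does not change $L_D$.
- The converse needs only a counter that cannot pass a correct conjecture once its tell-tale has appeared.
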